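# Square-Root-Size Formulations for No-Good Cuts and Typical Forbidden-Vertices Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lifted descriptions of the $n$-dimensional binary cube from which $k$ vertices have been removed. We show that the polytope defined by the cube bounds and any $k$ no-good cuts has an extended formulation with $2n+O(\sqrt{nk}\log^2(2nk))$ inequalities. We also show that, for every forbidden set, all valid inequalities that cut off at most $h$ vertices each are implied by one lifted relaxation of size $n^{O(1)}\sqrt{hk}$. Together with a counting argument, these constructions determine the extension complexity of the convex hull of the remaining vertices in two settings. For $k\le 2^{n-1}$ and almost every forbidden set of size $k$, it is $n+\sqrt{nk}$ up to factors polylogarithmic in $nk$. If the vertices of an arbitrary forbidden set are released independently with a fixed probability in $(0,1/2]$, then with high probability it is $\sqrt k$ up to factors polynomial in $n$. We do not determine the worst case for the convex hull over all forbidden sets.

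## 1 Introduction

A decomposition method with binary master variables accumulates a list $X\subseteq\{0,1\}^n$ of assignments that must not be proposed again. As in the integer L-shaped method [14], each $v\in X$ typically contributes its own row to the master problem. In the simplest case this row is the no-good cut

$$\sum_{i:v_i=0}x_i+\sum_{i:v_i=1}(1-x_i)\ge 1 .$$

After $k$ assignments the master has $k$ additional rows. None of them can be dropped, since each is the only one that excludes its vertex. It is therefore natural to expect that an unstructured list costs about one inequality per entry, even when auxiliary variables are allowed. We show that about $n+\sqrt{nk}$ inequalities describe exactly the same polytope, whatever the list is.

The strongest way to exclude $X$ is to pass to the convex hull of the other binary points. Angulo, Ahmed, Dey, and Kaibel [2] gave an extended formulation of size $O(nk)$ for this hull. Angulo [1] showed that, for $k$ polynomial in $n$, some forbidden sets require size $k^{1/2-o(1)}$, by placing the hard polytopes of Rothvoß [16] in a face of the cube. He asked for the correct dependence on $n$ and $k$, or for structural conditions on $X$ under which the upper bound is essentially tight. For dense forbidden sets there is also the bound $O(2^n/n)$, valid for every 0/1 polytope [3, 11].

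Square-root savings are known in other settings. Hrubeš and Talebanfard [11] separate any subset of $\{0,1\}^n$ from its complement by a polytope of extension complexity $O(2^{n/2})$. This is the result closest to ours, but its bound does not decrease with $k$, and its polytope need not be the convex hull. Shitov [17] obtained sublinear exact formulations for polygons. Kwan, Sauermann, and Zhao [13] proved that random polytopes of fixed dimension have extension complexity of the order of the square root of their number of vertices. These two works let distant parts of a polytope share auxiliary variables, using low-dimensional geometry. We obtain a similar sharing in the cube by hashing.

The structure of $X$ has mostly been studied through Chvátal–Gomory rank. Cornuéjols and Lee [8] treat forbidden sets of small treewidth and introduce star, tulip, and propeller inequalities. Benchetrit, Fiorini, Huynh, and Weltge [5] bound the rank in terms of the size of the facet coefficients and the dimension of the largest forbidden face. For extension complexity we use a different parameter: the number of vertices that one inequality removes. It is small when the treewidth or the largest forbidden face is small. It is also small for random sets of density at most one half, and for random perturbations of arbitrary sets.

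### 1.1 Notation and definitions

Let $[n]:=\{1,\dots,n\}$. Logarithms are in base two. Unless stated otherwise, $n\ge2$, and $X\subseteq\{0,1\}^n$ is a set of $k$ forbidden vertices with $1\le k<2^n$. The other vertices are feasible. For $v\in\{0,1\}^n$ and $I\subseteq[n]$, put

$$d_v^I(x):=\sum_{i\in I:v_i=0}x_i+\sum_{i\in I:v_i=1}(1-x_i),\qquad d_v:=d_v^{[n]} .$$

As in [1], the forbidden-vertices polytope and the no-good relaxation are

$$P_n(X):=\operatorname{conv}(\{0,1\}^n\setminus X),\qquad Q_n(X):=\{x\in[0,1]^n: d_v(x)\ge1\text{ for all }v\in X\}.$$

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$; equations are not counted. It is subadditive under intersection. By Balas' theorem [4], nonempty polytopes $R_1,\dots,R_t$ satisfy

$$\operatorname{xc}\bigl(\operatorname{conv}(R_1\cup\dots\cup R_t)\bigr)\le\sum_{i=1}^t(\operatorname{xc}(R_i)+1).\tag{1}$$

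An *$h$-cut* of a 0/1 polytope is a valid inequality that is violated by at most $h$ vertices of the cube. No-good cuts are $1$-cuts. We let $h(X)$ be the least $h\ge1$ such that $P_n(X)$ is described by its $h$-cuts.

A *threshold set* is the set of cube vertices in an open halfspace. There are at most $2^{n^2+1}$ threshold sets in $\{0,1\}^n$ [9]. The vertices that violate a valid inequality form a threshold set contained in $X$. Hence $h(X)$ is at most the largest size of such a set, and in particular $h(X)\le k$.

The symbols $\tilde O$ and $\tilde\Theta$ hide factors $\log^{O(1)}(2nk)$. All implied constants are absolute.

### 1.2 Contributions and organization

We prove three groups of results, collected in Table 1.

1. **No-good relaxation:** Every $X$ satisfies $\operatorname{xc}(Q_n(X))\le 2n+O(\sqrt{nk}\log^2(2nk))$ (Theorem 4).

2. **Cuts that remove few vertices:** For every $X$ and $h$, one relaxation of size $\tilde O(n^7\sqrt{hk})$ satisfies all $h$-cuts of $P_n(X)$ (Theorem 9). Therefore $\operatorname{xc}(P_n(X))=\tilde O(n^7\sqrt{k\,h(X)})$. This gives a necessary condition of the kind requested in [1]: for superpolynomial $k$, the extension complexity can be $k^{1-o(1)}$ only if $h(X)=k^{1-o(1)}$.

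3. **Tightness:** For $k\le2^{n-1}$ and almost every $X$, both $P_n(X)$ and $Q_n(X)$ have extension complexity $\tilde\Theta(n+\sqrt{nk})$ (Theorem 13). The lower bound also holds for relaxations whose multiplicative gap is polynomial in $nk$. The exponent $1/2$ is also correct for every forbidden set after a random perturbation at a fixed rate (Theorem 14).

**Table 1:** Bounds on extension complexity. The set $X_\varepsilon$ arises from $X$ by releasing each vertex independently with probability $\varepsilon$.

| Polytope | Assumption | Bound |
|---|---|---|
| $Q_n(X)$ | none | at most $2n+\tilde O(\sqrt{nk})$ |
| $P_n(X)$ | none | at most $\tilde O(n^7\sqrt{k\,h(X)})$ |
| $P_n(X)$ | $X$ contains no square, or has treewidth $n^{O(1)}$ | at most $n^{O(1)}\sqrt k$ |
| $P_n(X)$ and $Q_n(X)$ | $X$ uniformly random, $k\le2^{n-1}$ | $\tilde\Theta(n+\sqrt{nk})$ with high probability |
| $P_n(X_\varepsilon)$ | any $X$, fixed $\varepsilon\in(0,1/2]$ | $n^{\pm O(1)}\sqrt k$ with high probability |

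Section 2 treats the no-good relaxation. Section 3 gives the construction for $h$-cuts and applies it to structured sets. Section 4 contains the lower bounds and the results on random sets, and Section 5 lists what remains open.

## 2 The no-good relaxation

We divide $X$ into groups and use one inequality for each group. It states that, for most of several hash functions, the hash value of $x$ is not that of any member of the group. The hash values are computed by flow networks shared by all groups.

The first ingredient is known.

**Proposition 1** ([2, Corollary 1]). *If no two vertices of $X$ are adjacent in the cube, then $P_n(X)=Q_n(X)$.*

The second is the syndrome trellis of Wolf [18], viewed as a flow formulation. For a single parity bit it is the formulation in [6]. Call a binary vector even or odd according to its number of ones. For a linear map $H:\mathbb F_2^I\to\mathbb F_2^b$, let

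$$\Gamma(H):=\operatorname{conv}\{(u,e_{Hu}):u\in\{0,1\}^I\},$$

where $e_a$, for $a\in\mathbb F_2^b$, are the unit vectors of $\mathbb R^{2^b}$. Define $\Gamma^{\rm ev}(H)$ in the same way, using only even $u$.

**Lemma 2.** *Both $\Gamma(H)$ and $\Gamma^{\rm ev}(H)$ have extension complexity at most $|I|\,2^{b+2}$. The convex hull of the odd vertices of $\{0,1\}^n$ has extension complexity at most $4n$.*

*Proof.* Build a layered network that reads the coordinates in $I$ one at a time. A node records the contribution to $Hu$ and the parity of the bits read so far. It has one outgoing arc for each value of the next bit. There are at most $|I|2^{b+2}$ arcs, and the paths from the source to the last layer correspond to the vectors $u$.

Unit flows are the convex combinations of these paths, and $(u,e_{Hu})$ is an affine function of the path. To prescribe the parity, delete the nodes of the other parity from the last layer. The last statement is the case $b=0$. □

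Set $L:=\lceil\log(32nk)\rceil$ and $D_j:=2^{j+3}L$. Given a nonempty set $X$ of even vertices, we divide the even feasible vertices into shells by their Hamming distance from $X$. The shell $S_0$ contains those at distance less than $2D_0$. For $j\ge1$, the shell $S_j$ contains those at distance in $[D_j,2D_j)$. A distant shell may have more points and so needs more hash functions, but each of them can read fewer coordinates.

**Lemma 3.** *Suppose that $k\ge nL^2$ and that $X$ is a nonempty set of at most $k$ even vertices. For every $j\ge0$ there is a polytope $R_j$ with $S_j\subseteq R_j\subseteq Q_n(X)$ and $\operatorname{xc}(R_j)=O(L\sqrt{nk})$.*

*Proof.* Put

$$D:=D_j,\qquad \tau:=3DL,\qquad s:=\bigl\lceil\sqrt{k/n}\,/L\bigr\rceil,\qquad b:=\lceil\log(32s)\rceil .$$

Partition $X$ into at most $\lceil k/s\rceil$ groups of size at most $s$.

Independently for each $l\in[\tau]$, choose a set $I_l\subseteq[n]$ and a uniformly random linear map $H_l:\mathbb F_2^{I_l}\to\mathbb F_2^b$. If $j=0$, take $I_l=[n]$. If $j\ge1$, include each coordinate in $I_l$ independently with probability $L/D\le1/16$. We write $H_lu$ for $H_l(u_{I_l})$.

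We claim that the following hold simultaneously with positive probability:

- (a) For every $u\in S_j$ and every group $G$, at most $\tau/2$ indices $l$ satisfy $H_lu\in H_l(G)$.
- (b) If $j\ge1$, every coordinate lies in at most $\tau/2$ of the sets $I_l$.
- (c) $\sum_l|I_l|\le24nL^2$.

Let $u\in S_j$ and $v\in X$. The probability that $u$ and $v$ agree on $I_l$ is zero for $j=0$, and at most $(1-L/D)^D\le1/(32k)$ for $j\ge1$. If they disagree on $I_l$, then $H_lu=H_lv$ has probability $2^{-b}\le1/(32s)$. As $s\le k$, the event $H_lu\in H_l(G)$ has probability at most $1/16$.

Among $\tau$ independent events of probability at most $1/16$, more than half occur with probability at most $2^\tau16^{-\tau/2}=2^{-\tau}$. There are at most $k^2(n+1)^{2D}\le2^{2L+2DL}$ pairs $(u,G)$. Hence (a) fails with probability at most $2^{2L-DL}\le1/32$. Likewise, (b) fails with probability at most $n2^{-\tau}\le1/32$. For $j=0$, (c) holds with equality. For $j\ge1$, the sum in (c) has mean $3nL^2$, so (c) fails with probability at most $1/8$. This proves the claim.

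Fix such a choice. Let $R_j$ consist of all $x\in[0,1]^n$ for which there are vectors $z_1,\dots,z_\tau$ with $(x_{I_l},z_l)\in\Gamma(H_l)$ for every $l$ and

$$\sum_{l=1}^\tau\ \sum_{a\in H_l(G)}z_{l,a}\le\frac\tau2\qquad\text{for every group }G.\tag{2}$$

When $j=0$, use $\Gamma^{\rm ev}(H_l)$ in place of $\Gamma(H_l)$. By (a), every $u\in S_j$ belongs to $R_j$, with $z_l=e_{H_lu}$.

Now take $x\in R_j$ and $v\in X$. Inequality (2) for the group of $v$ gives

$$\sum_l(1-z_{l,H_lv})\ge\tau/2 .$$

Suppose that $j=0$. Distinct even vertices are at distance at least two, so $d_v(x)\ge2(1-z_{l,H_lv})$ is valid for $\Gamma^{\rm ev}(H_l)$. Summing over $l$ yields $\tau d_v(x)\ge\tau$.

Suppose that $j\ge1$. Then $d_v^{I_l}(x)\ge1-z_{l,H_lv}$ is valid for $\Gamma(H_l)$, and (b) yields

$$\frac\tau2\,d_v(x)\ge\sum_l d_v^{I_l}(x)\ge\frac\tau2 .$$

In both cases $d_v(x)\ge1$, so $R_j\subseteq Q_n(X)$.

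By Lemma 2 and (c), the formulation has $O(nL^2s+k/s)$ inequalities. Since $k\ge nL^2$, we have $s\le2\sqrt{k/n}/L$, and this number is $O(L\sqrt{nk})$. □

**Theorem 4.** *Every set $X$ of $k$ forbidden vertices satisfies*

$$\operatorname{xc}(Q_n(X))\le2n+O\bigl(\sqrt{nk}\,\log^2(2nk)\bigr).$$

*Proof.* If $k<nL^2$, the defining system has $2n+k\le2n+L\sqrt{nk}$ inequalities. Assume therefore that $k\ge nL^2$.

The polytope $Q_n(X)$ is the intersection of the no-good relaxations of the even and odd parts of $X$. Complementing one coordinate exchanges the parities. It thus suffices to prove the bound $O(L^2\sqrt{nk})$ for a nonempty set $X$ of at most $k$ even vertices.

For such a set, Proposition 1 shows that $Q_n(X)$ is the convex hull of the odd vertices and the shells. At most $L$ shells are nonempty. Replacing each nonempty $S_j$ by the polytope $R_j$ of Lemma 3 leaves this convex hull unchanged. The bound follows from Lemma 2 and (1). □

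## 3 Cuts that remove few vertices

When forbidden vertices are adjacent, $P_n(X)$ can have many more facets than there are forbidden vertices [1]. Grouping the facets is then too expensive, and we compress the variables of a flow formulation instead. We first do this for an arbitrary set of binary points, in any dimension $n\ge1$.

**Theorem 5.** *Let $A\subseteq\{0,1\}^n$ be nonempty with $|A|\le m$, and let $h\ge1$ be an integer. There is a polytope $R$ with $A\subseteq R\subseteq[0,1]^n$ that satisfies every $h$-cut of $\operatorname{conv}(A)$ and has*

$$\operatorname{xc}(R)=O\bigl(n^6\sqrt{hm}\,\log^{13}(2nm)\bigr).$$

The polytope $\operatorname{conv}(A)$ is a projection of the unit flows in the prefix tree of $A$. We keep only the total flow through randomly chosen blocks of nodes, as in a count-min sketch [7]. The validity of one $h$-cut depends on few nodes, and we isolate these by two-level perfect hashing [10]. Perfect hashing was used in extended formulations in [12]. The main point is exactness: the error caused by hashing is proportional to the flow that leaves the isolated nodes, and that flow satisfies the cut with enough slack to pay for the error.

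If $m<n^2h$, we may take $R=\operatorname{conv}(A)$, whose extension complexity is at most $m\le n\sqrt{hm}$. So assume $m\ge n^2h$. For a sufficiently large absolute integer constant $C$, set

$$L:=C\lceil\log(2nm)\rceil,\qquad \tau:=2nL(L+1),$$

$$s:=L\Bigl\lceil\sqrt{m/(n^2h)}\Bigr\rceil,\qquad T:=2\tau s(n+1)h .$$

These parameters replace those of Section 2. They satisfy

$$2^L>h,\qquad \frac mT\le\frac sL,\qquad T=O\bigl(nL^3\sqrt{hm}\bigr)=O(L^3m).\tag{3}$$

### 3.1 Cheap prefixes

Consider an $h$-cut that is not valid for the whole cube, and let $v$ be a vertex at which it is most violated. Put $y_i:=x_i$ if $v_i=0$, and $y_i:=1-x_i$ otherwise. After scaling, the cut reads

$$\sum_{i=1}^nc_iy_i\ge1,\qquad c\ge0.\tag{4}$$

The *cost* of a string $p\in\{0,1\}^i$ is $c(p):=\sum_{t\le i:\,p_t\ne v_t}c_t$. Let $A_i$ be the set of length-$i$ prefixes of members of $A$, and define

$$C_i:=\{p\in\{0,1\}^i:c(p)<1+1/L\},\qquad Z_i:=C_i\cap A_i .$$

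**Lemma 6.** *For every $i$, we have $|C_i|\le(n+1)h$. Moreover, the sets $C_0,\dots,C_n$ are determined by the threshold set $C_n$.*

*Proof.* Completing $p$ by the last $n-i$ bits of $v$ preserves its cost. Hence $C_i$ is the set of length-$i$ prefixes of $C_n$. For the same reason, at most $h$ strings of length $i$ have cost less than one.

Let $p\in C_i$ have cost at least one. Some coordinate $t$ with $p_t\ne v_t$ has $c_t\ge1/L$. Otherwise there would be more than $L$ coordinates of weight less than $1/L$. Flipping in $v$ any subset of a fixed set of $L$ of them would violate (4), contradicting $2^L>h$. Resetting coordinate $t$ turns $p$ into a string of cost less than one. Thus there are at most $nh$ such strings $p$. □

### 3.2 The formulation

Fix maps $g_1,\dots,g_{L^2}:\bigcup_iA_i\to[L^2]$ such that every set of at most $L$ prefixes is mapped injectively by some $g_t$. Such maps exist. Indeed, a random map is injective on a given set of this size with probability at least $1/2$, and there are at most $((n+1)m+1)^L<2^{L^2}$ such sets.

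For $0\le i\le n$ and $j\in[\tau]$, color the members of $A_i$ independently and uniformly with $T$ colors. All these colorings are independent. The nonempty color classes form a partition $\mathcal B_{ij}$ of $A_i$, whose members we call *blocks* of level $i$. For $t\in[L^2]$, splitting each block according to the value of $g_t$ gives a finer partition $\mathcal B_{ijt}$, whose members we call *cells*.

For each block or cell $U$ and each $\beta\in\{0,1\}$, introduce a variable $z(U,\beta)\ge0$. Write

$$z(U):=z(U,0)+z(U,1),\qquad U\beta:=\{p\beta:p\in U\},$$

where $p\beta$ denotes concatenation, and set $x_{n+1}:=0$. For all $i,j,t,\beta$ and all $B\in\mathcal B_{ij}$, impose

$$z(B,\beta)=\sum_{U\in\mathcal B_{ijt}:\,U\subseteq B}z(U,\beta).\tag{5}$$

For all $i,j$, impose

$$\sum_{B\in\mathcal B_{ij}}z(B,1)=x_{i+1},\qquad \sum_{B\in\mathcal B_{ij}}z(B,0)=1-x_{i+1}.\tag{6}$$

Finally, for every cell $U$ of level $i<n$ and all $\beta,j',t'$, impose

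$$z(U,\beta)\le\sum_{U'\in\mathcal B_{i+1,j',t'}:\,U'\cap U\beta\ne\emptyset}z(U').\tag{7}$$

The inequalities (7) have the form of the neighborhood inequalities in [11, Lemma 5].

Every $u\in A$ extends to a solution. With $u_{n+1}:=0$, set $z(U,\beta)=1$ if $U$ has level $i$, the length-$i$ prefix of $u$ lies in $U$, and $u_{i+1}=\beta$. Set all other variables to zero. By (6), every solution has $x\in[0,1]^n$.

Each level has $\tau L^2$ partitions into at most $TL^2$ cells. By (3), the number of inequalities is therefore

$$O\bigl(n(\tau L^2)^2\,TL^2\bigr)=O\bigl(n^4L^{13}\sqrt{hm}\bigr).\tag{8}$$

### 3.3 Validity of the cuts

Fix a cut (4). A block of level $i$ is *clean* if it is disjoint from $Z_i$. Put $W_n:=Z_n$. For $i<n$, let $W_i$ consist of $Z_i$ and all $p\in A_i$ such that $p0$ or $p1$ lies in some block of level $i+1$ that is not clean.

The colorings are *good* for the cut if the following hold at all levels.

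- (G1) Every block of level $i$ contains at most $L$ members of $W_i$.
- (G2) For every block $B'$ of level $i+1$, there are at most $L$ pairs $(j,p)\in[\tau]\times(A_i\setminus Z_i)$ such that $p0$ or $p1$ lies in $B'$ and the block of $p$ in $\mathcal B_{ij}$ is not clean.

By Lemma 6, this property depends on the cut only through $C_n$.

**Lemma 7.** *The colorings are good for a given cut with probability at least $1/2$.*

*Proof.* If the probabilities of independent events sum to at most $a$, then at least $t$ of the events occur with probability at most $a^t/t!\le(ea/t)^t$. We use this three times, with $L\ge6$.

By (3), a given color class has more than $s$ members with probability at most $(e/L)^s\le2^{-L}$.

Next fix $i$. If $i<n$, condition on colorings of level $i+1$ in which all blocks have at most $s$ members. Then $W_i$ is determined, and Lemma 6 gives

$$|W_i|\le(1+\tau s)(n+1)h\le T .$$

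Hence a given color class of level $i$ violates (G1) with probability at most $(e/L)^L\le2^{-L}$.

For (G2), condition also on the colors of the members of $Z_i$. For a given block $B'$ there are at most $\tau s$ candidate pairs $(j,p)$. The corresponding events are independent, and each has probability at most $|Z_i|/T$. These probabilities sum to at most one, so $B'$ violates (G2) with probability at most $2^{-L}$.

The total failure probability is at most $3(n+1)\tau T2^{-L}=O(n^2mL^52^{-L})$. This is at most $1/2$ when $C$ is large. □

**Lemma 8.** *If the colorings are good for the cut (4), then every solution of (5)–(7) with $z\ge0$ satisfies (4).*

*Proof.* We extract an approximate flow on the sets $Z_i$, bound its defect, and then follow it by a random walk.

*The approximate flow.* By (G1), for each block $B$ of level $i$ we can choose $t(B)$ such that $g_{t(B)}$ is injective on $B\cap W_i$. For $p\in Z_i$ and $j\in[\tau]$, let $B$ be the block of $p$ in $\mathcal B_{ij}$, and let $U_j(p)$ be the cell of $p$ in $\mathcal B_{i,j,t(B)}$. Then

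$$U_j(p)\cap W_i=\{p\}.\tag{9}$$

For fixed $i$ and $j$, these cells are pairwise disjoint, and those inside one block come from the same partition. Define

$$\phi(p):=\frac1\tau\sum_jz(U_j(p)),\qquad \psi(p\beta):=\frac1\tau\sum_jz(U_j(p),\beta),$$

and put $\phi(q):=0$ for $q\in C_i\setminus A_i$. Thus $\phi(p)=\psi(p0)+\psi(p1)$ for $p\in Z_i$, and the empty string has $\phi$-value one. Also define

$$\mu_i:=\frac1\tau\sum_j\ \sum_{B\in\mathcal B_{ij}\text{ clean}}z(B).$$

By (5), the sum $\sum_{p\in Z_i}z(U_j(p),\beta)$ is at most the sum of $z(B,\beta)$ over the blocks of $\mathcal B_{ij}$ that are not clean. Hence (6) gives

$$\mu_i\le1-\sum_{p\in Z_i}\phi(p),\tag{10}$$

and, for $i<n$ and $\beta=1-v_{i+1}$,

$$\sum_{p\in Z_i}\psi(p\beta)\le y_{i+1}.\tag{11}$$

*The defect.* Fix $i<n$, and let $E$ be the set of strings $q=p\beta\in C_{i+1}$ with $p\in Z_i$. We claim that

$$\sum_{q\in E}\max\{0,\psi(q)-\phi(q)\}\le\frac{2L}{\tau}\,\mu_{i+1}=\frac{\mu_{i+1}}{n(L+1)}.\tag{12}$$

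Write $B_{j'}(q')$ for the block of $q'\in A_{i+1}$ in $\mathcal B_{i+1,j'}$. Take $q=p\beta\in E$ and $j,j'\in[\tau]$. Apply (7) to $U_j(p)$, choosing $t'=t(B_{j'}(q))$ if $q\in A_{i+1}$ and any $t'$ otherwise. The $z$-value of a cell is at most that of its block, so

$$z(U_j(p),\beta)\le z(U_{j'}(q))+\sum_{\substack{p'\in U_j(p)\setminus\{p\}\\ p'\beta\in A_{i+1}}}z\bigl(B_{j'}(p'\beta)\bigr).\tag{13}$$

The first term on the right is omitted when $q\notin A_{i+1}$. Averaging over $j$ and $j'$ bounds $\psi(q)-\phi(q)$ by the average of the last sum, which is nonnegative.

By (9), each $p'$ in that sum lies outside $W_i$. Consequently $p'\notin Z_i$, and $B_{j'}(p'\beta)$ is clean. On the other hand, the block of $p'$ in $\mathcal B_{ij}$ contains $p$ and is not clean.

Now fix $j'$ and let $j$ and $q$ vary. The pair $(j,p')$ determines $p$, and there are two choices of $\beta$. By (G2), each clean block of $\mathcal B_{i+1,j'}$ therefore occurs at most $2L$ times in the sums in (13). Adding over $j'$ and dividing by $\tau^2$ proves (12).

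*The walk.* Start at the empty string. From $p\in Z_i$ with $i<n$, select $q=p\beta$ with probability $\psi(q)/\phi(p)$.

- If $q\notin C_{i+1}$, the walk stops, and we say that it *escapes*.
- If $q\in C_{i+1}$, the walk moves to $q$ with probability $\min\{1,\phi(q)/\psi(q)\}$. Otherwise it stops, and we say that it is *lost*.

A walk that neither escapes nor is lost ends in $Z_n\subseteq A$.

By induction, the walk visits $p$ with probability at most $\phi(p)$ and selects $q$ with probability at most $\psi(q)$. In particular, no division by zero occurs. The probability of being lost at $q$ is at most $\max\{0,\psi(q)-\phi(q)\}$.

Let $\sigma$ and $\lambda$ be the probabilities of escaping and of being lost. The walk visits $Z_i$ with probability at least $1-\sigma-\lambda$, so (10) gives $\mu_i\le\sigma+\lambda$. Summing (12) over the $n$ levels yields $\lambda\le(\sigma+\lambda)/(L+1)$, that is,

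$$\lambda\le\sigma/L .$$

Consider the cost of the last string selected. By (11), its expectation is at most $\sum_ic_iy_i$. The cost is at least $1+1/L$ if the walk escapes. It is at least one if the walk ends in $A$, because (4) is valid for $A$. It is nonnegative if the walk is lost. Hence

$$\sum_ic_iy_i\ge\sigma\Bigl(1+\frac1L\Bigr)+(1-\sigma-\lambda)=1+\frac\sigma L-\lambda\ge1 .\qquad\square$$

*Proof of Theorem 5.* Take $n^2+2$ independent copies of the random system. There are at most $2^{n^2+1}$ possibilities for $C_n$. By Lemma 7, with probability at least $1/2$, every $h$-cut of the form (4) has a copy whose colorings are good for it. Fix such copies, and let $R$ be the intersection of their projections onto the $x$-variables.

Then $A\subseteq R\subseteq[0,1]^n$. Cuts that are valid for the cube hold on $R$, and the other $h$-cuts hold by Lemma 8. The size bound follows from (8). □

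### 3.4 Arbitrary and structured forbidden sets

To pass from few feasible vertices to few forbidden ones, we use the prefix decomposition underlying the $O(nk)$ bound of [2].

**Theorem 9.** *Let $m:=\min\{k,2^n-k\}$. For every $X$ and every integer $h\ge1$, there is a polytope $R$ with $P_n(X)\subseteq R\subseteq[0,1]^n$ that satisfies all $h$-cuts of $P_n(X)$ and has $\operatorname{xc}(R)=\tilde O(n^7\sqrt{hm})$. In particular,*

$$\operatorname{xc}(P_n(X))=\tilde O\bigl(n^7\sqrt{m\,h(X)}\bigr).$$

*Proof.* For $i\in[n]$, let $F_i$ be the set of strings $p\beta\in\{0,1\}^i$ such that $p$ is a prefix of a forbidden vertex but $p\beta$ is not. The sets $F_i\times\{0,1\}^{n-i}$ partition the feasible vertices, so $|F_i|\le2^n-k$. Each $p$ admits at most one such $\beta$, so also $|F_i|\le k$.

Apply Theorem 5 to each nonempty $F_i$, obtaining $R_i\subseteq[0,1]^i$. Let $R$ be the convex hull of the polytopes $R_i\times[0,1]^{n-i}$. It contains $P_n(X)$, and (1) gives the stated size.

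Take an $h$-cut of $P_n(X)$ in the form (4). Completing strings by the last $n-i$ bits of $v$ shows that $\sum_{t\le i}c_ty_t\ge1$ is valid for $F_i$ and is violated by at most $h$ strings of length $i$. It therefore holds on $R_i$. As $c\ge0$, inequality (4) holds on each $R_i\times[0,1]^{n-i}$, and hence on $R$.

For $h=h(X)$ we obtain $R=P_n(X)$. □

The edge, star, tulip, and propeller inequalities considered in [1, 8] each cut off $O(n)$ vertices. For every $X$, all of them are therefore implied by one relaxation of size $n^{O(1)}\sqrt k$.

**Corollary 10.** *The following bounds hold.*

1. *If $X$ does not contain all vertices of any $(d+1)$-dimensional face of the cube, then*
$$\operatorname{xc}(P_n(X))\le n^{O(1)}\Bigl(k\sum_{i\le d}\tbinom ni\Bigr)^{1/2}.$$
*In particular, if $X$ contains no square, then $\operatorname{xc}(P_n(X))\le n^{O(1)}\sqrt k$.*
2. *If the subgraph of the cube induced by $X$ has treewidth $w$, then $\operatorname{xc}(P_n(X))\le n^{O(1)}\sqrt{k(w+1)}$.*

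*Proof.* Since $\log(2nk)=O(n)$, it suffices by Theorem 9 to bound the size of the set $Y\subseteq X$ of vertices violating a valid inequality (4).

If $u\in Y$, then all vertices of the smallest face containing $u$ and $v$ lie in $Y$. Under the first hypothesis, $Y$ is thus contained in the Hamming ball of radius $d$ around $v$.

For the second statement, we use the theorem of Morris and Sinclair [15] that the lazy symmetric random walk on the cube vertices in any halfspace has mixing time polynomial in $n$. Conductance is at least a constant divided by the mixing time. Hence every $K\subseteq Y$ with $|K|\le|Y|/2$ is joined to $Y\setminus K$ by at least $|K|/n^{O(1)}$ cube edges.

By the treewidth bound, we can delete at most $w+1$ vertices of $Y$ so that every remaining component has at most $|Y|/2$ vertices. At most $n(w+1)$ edges join these components to the deleted vertices. Adding the edge bound over the components gives $|Y|\le n^{O(1)}(w+1)$. □

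## 4 Lower bounds and typical forbidden sets

For $\rho\ge1$, call a polytope $R$ *$\rho$-separating* for $X$ if $P_n(X)\subseteq R$ and $d_v(x)\ge1/\rho$ for all $x\in R$ and $v\in X$. Both $P_n(X)$ and $Q_n(X)$ are $1$-separating.

In [1], a relaxation $R$ has multiplicative gap at most $\rho$ if $\min_R\ell\ge\rho^{-1}\min_{P_n(X)}\ell$ for every affine function $\ell$ that is nonnegative on the cube. Taking $\ell=d_v$ shows that such a relaxation is $\rho$-separating.

### 4.1 A counting bound

The next lemma is the discretization argument of Rothvoß [16]; see also [3]. We apply it only to the no-good inequalities. Their small coefficients let us retain the factor $\sqrt n$ in the lower bound.

**Lemma 11.** *Let $N:=n+r+2$. At most $(7\rho N^3)^{N^2}$ sets $X\subsetneq\{0,1\}^n$ have a $\rho$-separating polytope of extension complexity at most $r$.*

*Proof.* Let $X$ be such a set. By the affine Farkas lemma, as in the factorization theorem of [19], there are nonnegative vectors $\alpha(u),\gamma(v)\in\mathbb R^{r+1}$ with

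$$d_v(u)-1/\rho=\gamma(v)^\top\alpha(u)\qquad(u\notin X,\ v\in X).$$

Rescale each coordinate $t$ so that $\max_u\alpha_t(u)=1$. If $\alpha_t$ is identically zero, set $\gamma_t=0$ instead. Then $\gamma_t(v)\le n$. The affine functions

$$\ell_v(x,\xi):=d_v(x)-1/\rho-\gamma(v)^\top\xi\qquad(v\in X)$$

have $N$ coefficients, each of absolute value at most $n$.

Among these functions, choose a basis of their span whose coefficient vectors have maximum volume. By Cramer's rule, every $\ell_v$ is a combination of the at most $N$ basis functions with coefficients in $[-1,1]$. Round the coefficients of the basis functions toward zero to multiples of $1/(3\rho N^2)$. This changes their values on $[0,1]^{n+r+1}$ by at most $\delta:=1/(3\rho N)$.

If $u$ is feasible, all rounded functions have absolute value at most $\delta$ at $(u,\alpha(u))$. If $v\in X$, then $\ell_v(v,\xi)\le-1/\rho$ for every $\xi\in[0,1]^{r+1}$. In that case some basis function has absolute value at least $3\delta$ at $(v,\xi)$, and its rounded version has absolute value at least $2\delta$.

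Thus the rounded functions determine $X$. After padding with zero functions, they are specified by $N^2$ coefficients. Each coefficient takes at most $6\rho nN^2+1\le7\rho N^3$ values. □

### 4.2 Random forbidden sets

**Proposition 12.** *Let $k\le2^{n-1}$ and $\rho\ge1$, and let $X$ be a uniformly random set of $k$ vertices. With probability at least $1-2^{-n/2}$, every $\rho$-separating polytope $R$ for $X$ satisfies*

$$\operatorname{xc}(R)=\Omega\Bigl(n+\frac{\sqrt{nk}}{\log(2\rho nk)}\Bigr).$$

*Proof.* An affine subspace of dimension $d$ contains at most $2^d$ cube vertices. Hence $\dim R\ge n-1$, and $\operatorname{xc}(R)\ge n$.

There are at least $(2^n/k)^k=2^M$ choices of $X$, where $M:=k(n-\log k)$. For $1\le k\le2^{n-1}$, we have $M\ge n$ and $M\ge nk/\log(2k)$. By Lemma 11, with probability at least $1-2^{-M/2}$, every $\rho$-separating $R$ satisfies

$$N^2\log(7\rho N^3)>M/2,\qquad\text{where } N:=n+\operatorname{xc}(R)+2 .$$

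Either $N\ge nk$, or the logarithm on the left is $O(\log(2\rho nk))$. In both cases $N=\Omega(\sqrt{nk}/\log(2\rho nk))$. Finally, $N\le3\operatorname{xc}(R)$. □

**Theorem 13.** *Let $1\le k\le2^{n-1}$, and let $X$ be a uniformly random set of $k$ vertices. With probability $1-2^{-\Omega(n)}$,*

$$\operatorname{xc}(P_n(X))=\tilde\Theta\bigl(n+\sqrt{nk}\bigr)\qquad\text{and}\qquad\operatorname{xc}(Q_n(X))=\tilde\Theta\bigl(n+\sqrt{nk}\bigr).$$

*Proof.* Proposition 12 gives both lower bounds, and Theorem 4 gives the upper bound for $Q_n(X)$. It remains to bound $\operatorname{xc}(P_n(X))$ from above.

Suppose that $k\le2^{n/3}$. The expected number of adjacent pairs in $X$ is $\binom k2n/(2^n-1)\le n2^{-n/3}$. If there is no such pair, then $P_n(X)=Q_n(X)$ by Proposition 1.

Suppose that $k>2^{n/3}$. A fixed set $Y$ lies in $X$ with probability at most $(k/2^n)^{|Y|}\le2^{-|Y|}$. A union bound over threshold sets gives $h(X)\le n^2+n+1$ with probability at least $1-2^{-n}$. Theorem 9 then yields $\operatorname{xc}(P_n(X))=\tilde O(n^8\sqrt k)$. This is $\tilde O(\sqrt k)$, since $n<3\log k$. □

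Thus Theorem 4 is optimal up to polylogarithmic factors for every $k\le2^{n-1}$.

### 4.3 Perturbations of arbitrary forbidden sets

A uniformly random set may look very different from a list produced by an algorithm. The next result starts from an arbitrary list.

**Theorem 14.** *Let $X$ be any set of $k$ forbidden vertices, and let $0<\varepsilon\le1/2$. Form $X_\varepsilon$ by removing each member of $X$ independently with probability $\varepsilon$. With probability at least $1-2^{1-n}$,*

$$\Omega\Bigl(\sqrt{\varepsilon k/\log(2k)}\Bigr)\ \le\ n+\operatorname{xc}(P_n(X_\varepsilon))\ \le\ \tilde O\bigl(n^8\sqrt{k/\varepsilon}\bigr).$$

*Proof.* Put $h:=\lceil(n^2+n+1)/\varepsilon\rceil$. A fixed set of more than $h$ vertices lies in $X_\varepsilon$ with probability at most $e^{-\varepsilon h}$. Hence, with probability at least $1-2^{-n}$, every threshold set contained in $X_\varepsilon$ has at most $h$ members. The upper bound then follows from Theorem 9, or is trivial if $X_\varepsilon$ is empty.

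The lower bound is immediate if $\varepsilon k<2n$, so assume $\varepsilon k\ge2n$. As $\varepsilon\le1/2$, every outcome of $X_\varepsilon$ has probability at most $(1-\varepsilon)^k\le2^{-\varepsilon k}$. Apply Lemma 11 with $\rho=1$. With probability at least $1-2^{-\varepsilon k/2}\ge1-2^{-n}$, the number $N:=n+\operatorname{xc}(P_n(X_\varepsilon))+2$ satisfies

$$N^2\log(7N^3)>\varepsilon k/2 .$$

Either $N\ge k$ or $\log(7N^3)=O(\log(2k))$. The lower bound follows in both cases. □

## 5 Concluding remarks

For $k\le2^{n-1}$, the worst-case extension complexity of the no-good relaxation is $n+\sqrt{nk}$ up to polylogarithmic factors. The exact convex hull has the same complexity for almost every forbidden set. For these sets, accepting a polynomial multiplicative gap saves at most a polylogarithmic factor.

We have not determined the maximum of $\operatorname{xc}(P_n(X))$ over all sets of size $k$. Our results do restrict the sets that could exceed the square-root bound. If $k$ is superpolynomial in $n$ and $\operatorname{xc}(P_n(X))\ge k^{1/2+\delta}$ for a fixed $\delta>0$, then Theorem 9 shows that every description of $P_n(X)$ in the original space contains an inequality removing at least $k^{2\delta-o(1)}$ vertices. By Theorem 14, the excess in the exponent disappears when any fixed fraction of $X$ is released at random.

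Two further questions concern the formulations themselves. The factor $n^7$ in Theorem 9 has not been optimized, and Theorem 4 suggests asking whether $\tilde O(n+\sqrt{nhk})$ inequalities suffice. Moreover, inequalities (2) and (7) are dense, so our constructions reduce the number of rows but not the number of nonzero coefficients. Whether they can speed up a decomposition method remains open.
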